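# A Short Convergence Proof for Distribution-Corrected Off-Policy TD Learning via a Logarithmic Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Sowmya, Kesari and Joseph that linear off-policy TD learning with a state-distribution correction converges almost surely when its mean matrix is Hurwitz and diagonalizable. Our proof tracks the expected logarithm of a quadratic Lyapunov function. The drift of this potential is bounded and slowly varying however large the iterates are, so stability and convergence follow together from one telescoping sum. No martingale convergence theorem, Poisson equation, ODE limit, matrix-product estimate or prior bound on the iterates is used. The argument removes the diagonalizability hypothesis, allows all deterministic Robbins–Monro step sizes, and extends to a correction learned online. We also recover the accompanying error bound from a single identity.

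## 1 Introduction

In reinforcement learning, the value of a target policy must often be estimated from data collected by a different behaviour policy. Importance ratios account for the different choice of actions, but they leave the frequencies of the states unchanged. With linear function approximation, these frequencies determine both the stability and the limit of temporal difference (TD) learning (Tsitsiklis & Van Roy, 1997). One remedy is to reweight the states as well (Hallak & Mannor, 2017). Sowmya et al. use the weight $q/h$, where $q$ is a design distribution and $h$ estimates the stationary law of the behaviour chain. Their main theorem (Theorem 5) asserts almost sure convergence of the corrected iterates, and their Theorem 6 bounds the error of the limit.

In this paper, we give a short, self-contained proof of both results. The difficulty in the first is that the noise is correlated over time and grows with the iterate, which is not known to be bounded. Let $W$ be one plus a quadratic Lyapunov function. To first order, the drift of $\log W$ is a quadratic polynomial divided by $W$. Such a ratio is bounded, and each update changes it by at most a constant times the step size. For quantities of this kind, Markov sampling can be replaced by stationary sampling at a summable cost. The whole convergence proof consists of Lemma 1, Lemma 2 and the proof of Theorem 1.

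Earlier proofs handle this difficulty with more machinery. Sowmya et al. proceed through a second-moment bound, martingale convergence and estimates on products of matrices. The ODE method first establishes stability and then identifies the limit (Benveniste et al., 1990; Liu et al., 2025). Pathwise treatments of linear recursions combine a deterministic convergence theorem with a separate strong law (Walk & Zsidó, 1989; Tadić, 2004). Blocking arguments construct a supermartingale along a subsequence and then control the iterates in between (Bertsekas & Tsitsiklis, 1996; Qian et al., 2024; Zhang, 2025). The shortest route we know adds a correction term to the Lyapunov function (Kushner & Yin, 2003; Liu et al., 2026). In the form given by Liu et al. (2026), one solves a Poisson equation, shows that the corrected function still dominates the squared error, derives its drift, and applies an almost-supermartingale theorem (Robbins & Siegmund, 1971). Our proof needs neither the correction nor that theorem. In exchange, it does not give the rates or the general state spaces that several of these works cover.

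The individual ingredients have precedents. Taking the logarithm of a quadratic form is classical in the stability theory of linear stochastic differential equations (Khasminskii, 2012). Lemma 1 follows the analysis of stochastic optimization with bounded gradients. Its first half is a form of conditioning on the past (Sun et al., 2018; Bhandari et al., 2018), and its last step is a lemma on sequences found in Alber et al. (1998) and Mairal (2013). Our contribution is the observation that the logarithm brings unprojected TD within reach of this bounded argument.

## 2 Background

Consider a Markov decision process $(S,A,P,R)$ with finite $S$ and $A$ and discount factor $\gamma\in[0,1)$. The target policy $\pi$ has transition matrix $P_\pi$, expected reward $R_\pi$ and value function $V_\pi=R_\pi+\gamma P_\pi V_\pi$. We approximate $V_\pi$ by $\Phi x$, where $x\in\mathbb R^k$ and $\Phi$ has rows $\phi(s)^\top$.

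Let $\mathcal F_t$ be the history up to the observation of $s_t$, including any auxiliary randomness used so far. Given $\mathcal F_t$, the action $a_t$ is drawn from the behaviour policy $\pi_b(\cdot|s_t)$, then $s_{t+1}\sim P(s_t,a_t,\cdot)$, and $r_{t+1}=R(s_t,a_t,s_{t+1})$. The law of $s_0$ is arbitrary.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_\mu^2=\sum_s\mu(s)v(s)^2$, and $\Xi_\mu=\operatorname{diag}(\mu)$. The letter $C$ denotes a finite deterministic constant that does not depend on time and may change from line to line.

**Assumption 1** (Mixing). *The behaviour chain has a stationary distribution $\nu_b$, and for some $\eta\in(0,1)$,*
$$\sum_{s'}\big|P_{\pi_b}^m(s,s')-\nu_b(s')\big|\le C\eta^m\qquad\text{for all } s\in S,\ m\ge0.$$

**Assumption 2** (Coverage). *If $\pi(a|s)>0$, then $\pi_b(a|s)>0$.*

**Assumption 3** (Step Sizes). *The step sizes $\beta_t>0$ are deterministic, with $\sum_t\beta_t=\infty$ and $\sum_t\beta_t^2<\infty$.*

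All three are among the hypotheses of Sowmya et al. (their Assumptions 1, 3 and 4 and their condition (41)).

Call a real process $(u_t)$ **slow** if $u_t$ is $\mathcal F_t$-measurable and
$$|u_t|\le C,\qquad |u_{t+1}-u_t|\le C\beta_t .$$
Sums, products and Lipschitz functions of slow processes are slow.

**Lemma 1** (Slow Drifts Vanish). *Let Assumptions 1 and 3 hold. Let $(f_t(s))_{t\ge0}$ be slow for each $s\in S$, and suppose that $\bar f_t:=\sum_s\nu_b(s)f_t(s)\ge0$. If there are real numbers $L_t\ge0$ such that*
$$L_{t+1}\le L_t-\beta_t\,\mathbb E[f_t(s_t)]+C\beta_t^2\qquad\text{for all large }t,\tag{1}$$
*then $\bar f_t\to0$ almost surely.*

*Proof.* Put $f_{-1}=0$, $\beta_{-1}=1$ and $d_j=f_j-f_{j-1}$. Then $f_t=\sum_{j=0}^td_j$, where $d_j$ is $\mathcal F_j$-measurable and $|d_j(s)|\le C\beta_{j-1}$. Conditioning the $j$-th term on $\mathcal F_j$ gives
$$\big|\mathbb E[f_t(s_t)-\bar f_t]\big|=\Big|\sum_{j=0}^t\mathbb E\sum_s d_j(s)\big(P_{\pi_b}^{t-j}(s_j,s)-\nu_b(s)\big)\Big|\le C\sum_{m=0}^t\eta^m\beta_{t-m-1}.$$
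By the Cauchy–Schwarz inequality,
$$\sum_{t\ge0}\beta_t\big|\mathbb E[f_t(s_t)-\bar f_t]\big|\le C\sum_{m\ge0}\eta^m\sum_{t\ge m}\beta_t\beta_{t-m-1}\le\frac{C}{1-\eta}\sum_{t\ge-1}\beta_t^2<\infty .$$
Summing (1) therefore yields $\sum_t\beta_t\mathbb E[\bar f_t]<\infty$. Since $\bar f_t\ge0$, it follows that $\sum_t\beta_t\bar f_t<\infty$ almost surely. On any such path, the increments
$$|\bar f_{t+1}^{\,2}-\bar f_t^{\,2}|\le C(\beta_t\bar f_t+\beta_t^2)$$
are summable, so $\bar f_t$ converges. Its limit is zero because $\sum_t\beta_t=\infty$. $\square$

## 3 Our Analysis

The corrected TD recursion is
$$x_{t+1}=x_t+\beta_t\,\rho_t\,\zeta_t(s_t)\big(r_{t+1}+\gamma\phi(s_{t+1})^\top x_t-\phi(s_t)^\top x_t\big)\phi(s_t),\qquad\rho_t=\frac{\pi(a_t|s_t)}{\pi_b(a_t|s_t)}.\tag{2}$$
Here $x_0$ is $\mathcal F_0$-measurable and, as in the source, has a finite second moment. The weights $\zeta_t:S\to\mathbb R$ are $\mathcal F_t$-measurable and satisfy $|\zeta_t(s)|\le C$.

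The algorithm of Sowmya et al. takes $\zeta_t=q/h_t$, where $h_t$ is a mixture density fitted online. These weights are bounded because the mixture is positive and continuous in a parameter that ranges over a compact set. Their convergence theorem is stated in terms of the limiting density $h^*$, after $\zeta_t$ has been replaced by the fixed weight $q/h^*$ (their recursion (56)). Theorem 1 below proves that theorem, and Theorem 2 treats the algorithm without this replacement.

Define the affine maps
$$G_s(x)=\big(R_\pi+(\gamma P_\pi-I)\Phi x\big)(s)\,\phi(s).$$
Finiteness of $S$ and $A$, together with Assumption 2, gives
$$\|x_{t+1}-x_t\|\le C\beta_t(1+\|x_t\|),\qquad\mathbb E[x_{t+1}-x_t\mid\mathcal F_t]=\beta_t\,\zeta_t(s_t)\,G_{s_t}(x_t).\tag{3}$$
For a weight $\zeta:S\to\mathbb R$, let $\Lambda_\zeta=\Phi^\top\Xi_{\nu_b}\Xi_\zeta(\gamma P_\pi-I)\Phi$. When this matrix is invertible, let $x_\zeta=-\Lambda_\zeta^{-1}\Phi^\top\Xi_{\nu_b}\Xi_\zeta R_\pi$, so that
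$$\sum_s\nu_b(s)\zeta(s)G_s(x)=\Lambda_\zeta(x-x_\zeta).\tag{4}$$

The next lemma takes the place of a stability analysis.

**Lemma 2** (Normalized Quadratics Are Slow). *Fix $z\in\mathbb R^k$ and $Q\succ0$, and let $W(x)=1+(x-z)^\top Q(x-z)$. For every polynomial $p$ of degree at most two, the process $u_t=p(x_t)/W(x_t)$ is slow.*

*Proof.* Write $p_t=p(x_t)$ and $W_t=W(x_t)$. Since $(1+\|x\|)^2\le CW(x)$, we have $|u_t|\le C$. The first part of (3) and the boundedness of $\beta_t$ also give
$$|p_{t+1}-p_t|\le C\beta_tW_t,\qquad|W_{t+1}-W_t|\le C\beta_tW_t .\tag{5}$$
Hence
$$|u_{t+1}-u_t|=\frac{|p_{t+1}-p_t-u_{t+1}(W_{t+1}-W_t)|}{W_t}\le C\beta_t.\qquad\square$$

Recall that a matrix is *Hurwitz* if all its eigenvalues have negative real part.

**Theorem 1** (Almost Sure Convergence). *Let Assumptions 1–3 hold, and let $\zeta_t=\zeta$ be a fixed weight for which $\Lambda_\zeta$ is Hurwitz. Then $x_t\to x_\zeta$ almost surely.*

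*In particular, if $\zeta=q/h^*$ and $\Lambda_c=\Phi^\top\Xi_{\nu_b}\Xi_{h^*}^{-1}\Xi_q(\gamma P_\pi-I)\Phi$ is Hurwitz, then $x_t$ converges almost surely to the unique solution $x^*$ of*
$$\Phi^\top\Xi_{\nu_b}\Xi_{h^*}^{-1}\Xi_q(I-\gamma P_\pi)\Phi x^*=\Phi^\top\Xi_{\nu_b}\Xi_{h^*}^{-1}\Xi_qR_\pi .$$

*Proof.* The matrix $Q=\int_0^\infty e^{u\Lambda_\zeta^\top}e^{u\Lambda_\zeta}\,du$ is positive definite and satisfies $\Lambda_\zeta^\top Q+Q\Lambda_\zeta=-I$. Set
$$W(x)=1+(x-x_\zeta)^\top Q(x-x_\zeta),\qquad W_t=W(x_t),\qquad f_t(s)=-\frac{\zeta(s)\,\nabla W(x_t)^\top G_s(x_t)}{W_t}.$$
Each $f_t(s)$ is slow by Lemma 2. By (4) and the choice of $Q$,
$$\bar f_t=\frac{\|x_t-x_\zeta\|^2}{W_t}\ge\frac{1-1/W_t}{\|Q\|}\ge0.\tag{6}$$
Let $\Delta_t=(W_{t+1}-W_t)/W_t$. Expanding the quadratic $W$ and using (3), we obtain
$$\Delta_t\le\frac{\nabla W(x_t)^\top(x_{t+1}-x_t)}{W_t}+C\beta_t^2,\qquad\text{so}\qquad\mathbb E[\Delta_t\mid\mathcal F_t]\le-\beta_tf_t(s_t)+C\beta_t^2.\tag{7}$$
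Since $0\le\log W_{t+1}\le\log W_t+\Delta_t$, the numbers $L_t=\mathbb E[\log W_t]$ are finite, nonnegative and satisfy (1). Lemma 1 gives $\bar f_t\to0$ almost surely. By (6), $W_t\to1$, which means that $x_t\to x_\zeta$. $\square$

**Remark 1.** This proves Theorem 5 of Sowmya et al. without diagonalizability and without their condition $\beta_t=\Omega(1/(t+1))$. Their hypotheses allow irregular steps such as $\beta_t=(2+(-1)^t)/(t+4)$, for which $\sum_t|\beta_{t+1}-\beta_t|=\infty$. Results stated for decreasing or power-law steps (Liu et al., 2025; Zhang, 2025; Liu et al., 2026) do not cover this case. Here it needs no extra work.

**Remark 2.** The last step of the original proof uses absolute summability of the weighted martingale noise, whereas its Lemma 7 shows only that the series converges. The proof above needs neither property.

We next allow the correction to be learned from the same trajectory. Its limit may then depend on the sample path, and we assume no rate of convergence. The same proof applies once the potential is flattened near its minimum.

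**Theorem 2** (Learned Correction). *Let Assumptions 1–3 hold. Almost surely, on the event that $\zeta_t$ converges to a limit $\zeta_\infty$ with $\Lambda_{\zeta_\infty}$ Hurwitz, we have $x_t\to x_{\zeta_\infty}$.*

*Proof.* Fix a deterministic $\zeta$ with $\Lambda_\zeta$ Hurwitz, a number $\delta>0$ and a time $T$. Define $Q,W,f_t,\Delta_t$ from $\zeta$ as above, and put
$$B=\sup_{x,s}\frac{|\nabla W(x)^\top G_s(x)|}{W(x)}<\infty,\qquad\varepsilon=\|Q\|B\delta .$$
We claim that
$$\limsup_t\,(1-1/W_t)\le\varepsilon\quad\text{almost surely on }E=\{\|\zeta_t-\zeta\|_\infty\le\delta\text{ for all }t\ge T\}.\tag{8}$$

Replace $\zeta_t$ by $\zeta$ at every $t\ge T$ for which $\|\zeta_t-\zeta\|_\infty>\delta$. The weights remain adapted and bounded, and the iterates on $E$ do not change. We may thus assume that $E$ always occurs. For $t\ge T$, the computation in (7) then gives
$$\mathbb E[\Delta_t\mid\mathcal F_t]\le-\beta_t\big(f_t(s_t)-B\delta\big)+C\beta_t^2 .$$
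The function $H(u)=\int_0^u(1-e^{-v}-\varepsilon)_+\,dv$ is nonnegative and nondecreasing on $\mathbb R$, and $H'$ is $1$-Lipschitz and bounded by $1$. Hence
$$H(\log W_{t+1})\le H(\log W_t+\Delta_t)\le H(\log W_t)+\chi_t\Delta_t+\tfrac12\Delta_t^2,\qquad\chi_t:=(1-1/W_t-\varepsilon)_+ .$$
By (5), $\Delta_t^2\le C\beta_t^2$. So $L_t=\mathbb E[H(\log W_t)]$ satisfies (1) with $g_t(s)=\chi_t\,(f_t(s)-B\delta)$ in place of $f_t(s)$. The processes $g_t(s)$ are slow by Lemma 2, and (6) gives $\bar g_t\ge\chi_t^2/\|Q\|$. Lemma 1 shows that $\chi_t\to0$ almost surely, which is (8).

Outside one null set, (8) holds for all $T$ and all admissible rational $\zeta$ and $\delta$. Take a path outside this set on which $\zeta_t\to\zeta_\infty$ with $\Lambda_{\zeta_\infty}$ Hurwitz. For each small rational $\delta$, choose a rational $\zeta$ with $\|\zeta-\zeta_\infty\|_\infty<\delta$. Then $\Lambda_\zeta$ is Hurwitz, and the path lies in $E$ for some $T$. As $\delta\to0$, continuity shows that $x_\zeta\to x_{\zeta_\infty}$ and that $Q$ has a positive definite limit. Thus $B$ stays bounded and $\varepsilon\to0$. Once $\varepsilon<1$, (8) reads
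$$\limsup_t\,(x_t-x_\zeta)^\top Q(x_t-x_\zeta)\le\frac{\varepsilon}{1-\varepsilon}.$$
Letting $\delta\to0$ gives $x_t\to x_{\zeta_\infty}$. $\square$

With $\zeta_t=q/h_t$, Theorem 2 covers the online algorithm whenever the limit $h^*$ that defines $\Lambda_c$ exists, as the original statement presupposes. No separation of timescales is needed.

It remains to compare the limit with the best approximation that the features allow.

**Theorem 3** (Error of the Limit). *Let $q$ and $h^*$ be positive on $S$, and let $\Lambda_c$ be invertible. Put*
$$K=\max_s\frac{\nu_b(s)}{h^*(s)},\qquad\kappa_q=\max_{s'}\frac{\sum_sq(s)P_\pi(s,s')}{q(s')}.$$
*Then $\|\Phi x^*-V_\pi\|_{\nu_b}\le C_*\min_w\|\Phi w-V_\pi\|_q$, where*
$$C_*=\|\Lambda_c^{-1}\|\,K\,\|\Phi\|^2\sqrt{\max_s\nu_b(s)}\sqrt{\max_sq(s)}\,\big(1+\gamma\sqrt{\kappa_q}\big)+\sqrt{\max_s\frac{\nu_b(s)}{q(s)}} .$$

*Proof.* Let $D=\Xi_{\nu_b}\Xi_{h^*}^{-1}\Xi_q$, fix $w$, and put $v=\Phi w-V_\pi$. By (4) and the Bellman equation, $\Lambda_c(w-x^*)=\Phi^\top D(\gamma P_\pi-I)v$. Therefore
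$$\Phi x^*-V_\pi=v-\Phi\Lambda_c^{-1}\Phi^\top D(\gamma P_\pi-I)v .$$
The first term satisfies $\|v\|_{\nu_b}\le\sqrt{\max_s\nu_b(s)/q(s)}\,\|v\|_q$. For the second, bound the factors in turn using
$$\|\Phi x\|_{\nu_b}\le\sqrt{\max_s\nu_b(s)}\,\|\Phi\|\|x\|,\qquad\|Dy\|\le K\sqrt{\max_sq(s)}\,\|y\|_q,$$
and Jensen's inequality,
$$\|P_\pi v\|_q^2\le\sum_{s,s'}q(s)P_\pi(s,s')v(s')^2\le\kappa_q\|v\|_q^2 .$$
Adding the two bounds and minimizing over $w$ proves the claim. $\square$

**Remark 3.** Suppose that $\Lambda_c=U\operatorname{diag}(\lambda_i)U^{-1}$ is Hurwitz, with spectral abscissa $\alpha=\max_i\operatorname{Re}\lambda_i$. Then $\|\Lambda_c^{-1}\|\le\|U\|\|U^{-1}\|/|\alpha|$, and substituting this bound gives exactly the constant in Theorem 6 of Sowmya et al. The norm estimates in the proof are theirs. The displayed identity is the oblique-projection description of a TD fixed point (Scherrer, 2010).

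## 4 Conclusion & Future Work

We proved almost sure convergence of distribution-corrected TD learning from one inequality for $\mathbb E[\log W_t]$, under weaker hypotheses than the original theorem, and recovered its error bound. Linearity enters only through the quadratic Lyapunov function and the estimates of Lemma 2, which suggests applying the method to nonlinear recursions with Lipschitz updates. Off-policy eligibility traces are a harder case, since they can be unbounded and the first inequality in (3) then fails.
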